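\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{The Fast-Controlled Minibatch Algorithm: a necessary correction and a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fast-Controlled Mini-batch Algorithm (F-CMA) of Coppola, Papa, Amerini and Palagi controls random reshuffling through the running loss and a derivative-free line-search. Its main theorem states that the iterates have a stationary limit point. We show that this is false for the algorithm as printed: on a convex problem in one variable that satisfies all the assumptions, F-CMA never leaves a non-stationary starting point, whatever the hyper-parameters. We then correct two steps, neither of which can be left as it is, and prove the full conclusion for the corrected method under the original assumptions. The proof takes about a page and rests on one gradient estimate and one monotone quantity. A short supplement removes the growth condition and shows that every limit point is stationary.
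\end{abstract}

\begin{keyword}
finite-sum optimization \sep random reshuffling \sep global convergence
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Training a machine learning model usually means minimizing a sum
\begin{equation}\label{eq:f}
f(w)=\sum_{p=1}^P f_p(w),\qquad w\in\R^n,
\end{equation}
of smooth, possibly non-convex losses. Random reshuffling (RR) visits the losses once per epoch and takes a gradient step on each. Controlled mini-batch methods \cite{cma,cmal,fcma} choose its learning rate by testing the outcome of each epoch.

F-CMA \cite{fcma} applies the test to the losses accumulated during the epoch, which cost nothing to obtain. When the test fails, it may extrapolate along the RR direction using a cheap model of $f$. The main theorem of that paper \cite[Proposition 6]{fcma} asserts that the iterates have limit points, at least one of which is stationary.

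Our aim is a simpler proof of this theorem. For the printed algorithm no proof is possible, because the statement is false. What we prove is the same conclusion, under the same assumptions, after two corrections to the algorithm. The contributions are the following.
\begin{itemize}
\item We give two counterexamples, which show that Steps 14 and 16 of \cite[Algorithm 3]{fcma} fail independently (Proposition~\ref{prop:false}).
\item We add one Armijo test before Step 14, and we give Step 16 the properties that the proofs in \cite{fcma} already attribute to it. The line-search is unchanged. The hyper-parameters, the permutations and the coercive model remain arbitrary.
\item We derive global convergence (Proposition~\ref{prop:main}) from two short lemmas. The key observation is that every increase of $f$ is paid for by a decrease of the reference loss or of the learning rate. The running loss never has to be compared with the true loss.
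\item We show that the growth condition of \cite{fcma} can be dropped, and that $\nabla f(w^k)\to0$ along the whole sequence (Proposition~\ref{prop:strong}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:fcma} contains the algorithm, the counterexamples and the proofs, and Section~\ref{sec:end} concludes.

\section{Related Work}
\label{sec:related}

We group the earlier results by the role they play below.

\textbf{Non-adaptive methods.} One incremental epoch is a gradient step whose direction has an error proportional to the learning rate. This view is classical \cite{solodov,bt}, and Lemma~\ref{lem:rr} is a version of it. Allowing summable increases of the objective is also standard \cite{bt}. Non-convex RR with prescribed learning rates is analyzed in \cite{mkr,lmq}. In Proposition~\ref{prop:strong} we bound component gradients by function values, as is done in \cite{lmq}.

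\textbf{Controlled methods.} Tseng \cite{tseng} reduces the step of an incremental method when progress is insufficient. The closest work to F-CMA is CMA \cite{cma}, which tests the true objective at every epoch. CMA Light \cite{cmal}, for which we rely on the account in \cite{fcma}, tests the running loss and assumes that each $f_p$ is coercive. The analysis in \cite{fcma} adapts that of CMA. It studies the inner iterates along subsequences, estimates the error of the running loss, proves by contradiction that the iterates are bounded and that the learning rate vanishes, and ends with a case analysis on subsequences. We keep the sufficient decrease argument for the learning rate and dispense with the other stages. The test that we add is the opening test of the CMA line-search.

\textbf{Line-search based methods.} The sufficient decrease condition is Armijo's \cite{armijo}. Bounding the gradient by the step size at unsuccessful iterations is standard in direct search \cite{klt}. Brilli et al.\ \cite{bkll} analyze derivative-free line-searches through the sum of the objective and a step size term. Our monotone quantity is of this kind, with a further term for the reference loss. The passage from $\liminf$ to $\lim$ in Proposition~\ref{prop:strong} is the usual trust-region argument \cite{cgt}.

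The tools are therefore known. We claim only the counterexamples and the way the tools are combined to handle steps accepted without evaluating $f$.

\section{Fast-Controlled Mini-batch Algorithm}
\label{sec:fcma}

We restate the method in full and analyze it along the way. As in the theory of \cite{fcma}, early stopping and gradient clipping are switched off. The hyper-parameters are $\zeta^0,\tau,\alpha_{\min}>0$ and $\theta,\gamma,\delta,\eta\in(0,1)$.

\subsection{Initial assumptions}

The following assumptions of \cite{fcma} are in force unless we say otherwise.

\begin{assumption}[Coercivity]\label{as:coercive}
$f(w)\to\infty$ as $\|w\|\to\infty$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
Each $f_p$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Lower bound]\label{as:below}
$\ell:=\sum_{p=1}^P\inf f_p>-\infty$.
\end{assumption}

\begin{assumption}[Growth condition]\label{as:growth}
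There are $C,D,M>0$ with $\|\nabla f_p(w)\|\le C\|\nabla f(w)\|+D$ and $\|\nabla f(w)\|\le M$ for all $p$ and $w$.
\end{assumption}

The display in \cite[Assumption 3]{fcma} also asks each $f_p$ to have compact level sets. Our proofs do not need this, and our counterexamples satisfy it.

Given a point $w^k$, a learning rate $\zeta^k$ and any permutation $h_1,\dots,h_P$ of the indices, an RR epoch computes
\[
\tilde w^k_0=w^k,\qquad \tilde w^k_i=\tilde w^k_{i-1}-\zeta^k\nabla f_{h_i}(\tilde w^k_{i-1}),\quad i=1,\dots,P.
\]
It returns a direction, a tentative point and a running loss:
\[
d^k=-\sum_{i=1}^P\nabla f_{h_i}(\tilde w^k_{i-1}),\qquad
\tilde w^k=w^k+\zeta^kd^k,\qquad
\tilde f^{k+1}=\sum_{i=1}^Pf_{h_i}(\tilde w^k_{i-1}).
\]
Put $G=P(CM+D)$ and $K=PLG$. By Assumption~\ref{as:growth},
\begin{equation}\label{eq:S}
\|d^k\|\le S^k:=\sum_{i=1}^P\|\nabla f_{h_i}(\tilde w^k_{i-1})\|\le G.
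\end{equation}
We call $\alpha\ge0$ an \emph{Armijo step} at epoch $k$ if
\[
f(w^k+\alpha d^k)\le f(w^k)-\gamma\alpha\|d^k\|^2 .
\]
In particular, $0$ is an Armijo step. The first lemma contains all that we need to know about RR.

\begin{lemma}[Error of one epoch]\label{lem:rr}
Every point $u$ of the segment $[w^k,\tilde w^k]$ satisfies $\|\nabla f(u)+d^k\|\le K\zeta^k$. If $(1-\gamma)\|d^k\|\ge K\zeta^k$, then $\zeta^k$ is an Armijo step.
\end{lemma}

\begin{proof}
The inner iterates form a path from $w^k$ to $\tilde w^k$ of length $\zeta^kS^k\le G\zeta^k$. Each of them is thus within $G\zeta^k$ of both endpoints, and hence of $u$. Therefore
\[
\|\nabla f(u)+d^k\|\le\sum_{i=1}^P\|\nabla f_{h_i}(u)-\nabla f_{h_i}(\tilde w^k_{i-1})\|\le K\zeta^k.
\]
By the mean value theorem, for some such $u$,
\[
f(\tilde w^k)-f(w^k)=\zeta^k\nabla f(u)^Td^k\le\zeta^k\|d^k\|\,\bigl(K\zeta^k-\|d^k\|\bigr),
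\]
which gives the second claim.
\end{proof}

\subsection{Derivative-Free Line-search}

Algorithm~\ref{alg:dfl} is the line-search of \cite{fcma}. It uses a coercive model $\psi$ of $f$ and a running loss $r$. The call in \cite{fcma} leaves open whether $r$ is $\tilde f^{k+1}$ or $\tilde f^k$, where $\tilde f^0=f(w^0)$. Everything below holds for both readings.

\begin{algorithm}[ht]
\caption{\texttt{DFL}, returning $(\tilde\alpha^k,\hat f^{k+1})$}
\label{alg:dfl}
\begin{algorithmic}[1]
\STATE Set $\alpha=\eta\zeta^k$ and $v=r$
\STATE \textbf{if} $r>f(w^k)-\gamma\alpha\|d^k\|^2$ \textbf{then return} $(0,r)$
\WHILE{$\psi(w^k+(\alpha/\delta)d^k)\le\min\{f(w^k)-\gamma\alpha\|d^k\|^2,\,v\}$}
\STATE Set $\alpha=\alpha/\delta$, and then $v=\psi(w^k+\alpha d^k)$
\ENDWHILE
\STATE \textbf{if} $\alpha$ is an Armijo step \textbf{then return} $(\alpha,f(w^k+\alpha d^k))$
\STATE \textbf{return} $(0,r)$
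\end{algorithmic}
\end{algorithm}

DFL is only called with $d^k\ne0$, so the loop ends by coercivity of $\psi$. By inspection, $\tilde\alpha^k$ is an Armijo step and $\hat f^{k+1}\ge\ell$. The convergence proof uses nothing else about DFL.

\subsection{Convergence of F-CMA}

F-CMA keeps a reference loss $\phi^k$, with $\phi^0=f(w^0)$. Write
\[
\beta^k=\begin{cases}\zeta^k&\text{if }\tilde f^{k+1}\le f(w^0),\\0&\text{otherwise,}\end{cases}
\qquad
\hat\beta^k=\begin{cases}\tilde\alpha^k&\text{if }\hat f^{k+1}\le f(w^0),\\0&\text{otherwise.}\end{cases}
\]
After the RR epoch, it executes the first applicable case below and sets $w^{k+1}=w^k+\alpha^kd^k$. Step numbers refer to \cite[Algorithm 3]{fcma}.
\begin{itemize}
\item[(a)] (Step 7) If $\tilde f^{k+1}\le\min\{\phi^k-\gamma\zeta^k,f(w^0)\}$, set $\alpha^k=\zeta^{k+1}=\zeta^k$ and $\phi^{k+1}=\tilde f^{k+1}$.
\item[(b)] (Step 10) If $\|d^k\|\le\tau\zeta^k$, set $\alpha^k=\beta^k$, $\zeta^{k+1}=\theta\zeta^k$ and $\phi^{k+1}=\phi^k$.
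\end{itemize}
If neither applies, it calls DFL, sets $\phi^{k+1}=\min\{\hat f^{k+1},\tilde f^{k+1},\phi^k\}$, and continues as follows.
\begin{itemize}
\item[(c)] (Step 14) If $\tilde\alpha^k\|d^k\|^2\le\tau\zeta^k$, set $\zeta^{k+1}=\theta\zeta^k$. Take $\alpha^k=\hat\beta^k$ if $\tilde\alpha^k>0$, and $\alpha^k=\beta^k$ if $\tilde\alpha^k=0$.
\item[(d)] (Step 16) Otherwise set $\alpha^k=\hat\beta^k$ and $\zeta^{k+1}=\max\{\tilde\alpha^k,\alpha_{\min}\}$.
\end{itemize}
We first show that this method can stall.

\begin{proposition}[Failure of the printed algorithm]\label{prop:false}
There are problems with $n=1$, $P=2$ and convex coercive losses, satisfying Assumptions \ref{as:coercive}--\ref{as:growth}, on which F-CMA stays forever at a non-stationary point. This can happen
\begin{itemize}
\item[i)] without reaching case (d), for all hyper-parameters, permutations and models $\psi$;
\item[ii)] without reaching case (c), and with the exact model $\psi=f$.
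\end{itemize}
\end{proposition}

\begin{proof}
In both examples the losses are non-negative, convex and coercive, with bounded $1$-Lipschitz derivatives, so the assumptions hold.

i) Take
\[
f_1(w)=\sqrt{1+(w-1)^2},\qquad f_2(w)=\sqrt{1+(w+1)^2},\qquad w^0=\tfrac12 .
\]
Then $f_1'(w^0)=-1/\sqrt5$ and $f_2'(w^0)=3/\sqrt{13}$, so $f'(w^0)\neq0$. Suppose that all iterates up to $w^k$ equal $w^0$. For either order of the losses, convexity of the one visited second gives
\[
\tilde f^{k+1}\ge f(w^0)-\zeta^kf_1'(w^0)f_2'(w^0)>f(w^0).
\]
So (a) does not apply, and $\beta^k=0$. If (b) does not apply either, then $d^k\ne0$ and $r\ge f(w^0)$, so DFL returns $\tilde\alpha^k=0$ at line 2 and (c) applies. In both cases $\alpha^k=\beta^k=0$. By induction, $w^k=w^0$ for all $k$.

ii) Take $f_1=f_2=g$, where $g(0)=0$ and $g'(w)=\max\{-3,\min\{w,1\}\}$. Thus $g(-3)=9/2$, and $g(w)=w-1/2$ for $w\ge1$. Let $w^0=7$, $\zeta^0=10$, $\gamma=\tau=0.01$, $\eta=0.1$, $\delta=0.9$ and $\alpha_{\min}=10^{-10}$. The first epoch visits $7,-3,27$, with $\tilde f^1=11$ and $f(w^0)=13$. Case (a) gives $w^1=27$.

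Suppose that $w^1=\dots=w^k=27$ and $10=\zeta^1\ge\dots\ge\zeta^k=\zeta\ge\alpha_{\min}$. Then $d^k=-2$ and $\tilde f^{k+1}=53-\zeta>13$, so (a) and (b) do not apply. Under either reading $r\le53-\zeta$, so DFL passes line 2. It skips the loop, because the model value is $53-4\zeta/9>r$. It returns $\tilde\alpha^k=\zeta/10$ and $\hat f^{k+1}=53-0.4\zeta>13$. Since $\tilde\alpha^k\|d^k\|^2=0.4\zeta>\tau\zeta$, case (d) gives $\alpha^k=0$ and $\zeta^{k+1}\in[\alpha_{\min},\zeta]$. Hence $w^k=27$ for all $k\ge1$, although $f'(27)=2$.
\end{proof}

The examples locate two gaps in \cite{fcma}. The proof of Proposition 6 there deduces stationarity from the Armijo inequality for $\tilde\alpha^k$, which is vacuous when $\tilde\alpha^k=0$. The proof of Proposition 5 there treats (d) as if it set $\alpha^k=\tilde\alpha^k$ and $\zeta^{k+1}=\zeta^k$. We define \emph{corrected F-CMA} by one change for each gap.
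\begin{itemize}
\item[(c$'$)] When (c) is reached, first test whether $\zeta^k$ is an Armijo step. If it is, set $\alpha^k=\zeta^{k+1}=\zeta^k$ instead of executing (c).
\item[(d$'$)] In place of (d), set $\alpha^k=\tilde\alpha^k$ and take any $\zeta^{k+1}\in[\min\{\zeta^k,\alpha_{\min}\},\zeta^k]$.
\end{itemize}
Rule (d$'$) allows both $\zeta^{k+1}=\zeta^k$ and the printed update capped at $\zeta^k$. By Proposition~\ref{prop:false}, neither change suffices alone.

From now on we consider corrected F-CMA, and we call an epoch a \emph{reduction} if it executes (b) or (c). The next lemma controls the steps that may increase $f$.

\begin{lemma}[$\{f(w^k)\}$ converges]\label{lem:merit}
The sequences $\{\phi^k\}$ and $\{f(w^k)\}$ converge.
\end{lemma}

\begin{proof}
The sequences $\phi^k\ge\ell$ and $\zeta^k>0$ are non-increasing. They therefore converge, and so does the non-increasing sequence
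\[
B^k=\frac{\phi^k}{\gamma}+\frac{\zeta^k}{1-\theta}.
\]
We claim that
\begin{equation}\label{eq:merit}
f(w^{k+1})+MG\,B^{k+1}\le f(w^k)+MG\,B^k .
\end{equation}
This is clear if $\alpha^k$ is an Armijo step. Otherwise $\alpha^k=\zeta^k$, and the epoch is of type (a) or a reduction. In either case $B^k-B^{k+1}\ge\zeta^k$, while $f$ increases by at most $M\|\zeta^kd^k\|\le MG\zeta^k$. This proves \eqref{eq:merit}. The sequence in \eqref{eq:merit} is bounded below, so it converges, and hence so does $f(w^k)$.
\end{proof}

\begin{proposition}[Global convergence of corrected F-CMA]\label{prop:main}
For all hyper-parameters, permutations and coercive models $\psi$, the sequence $\{w^k\}$ is bounded, $\zeta^k\to0$, and some limit point of $\{w^k\}$ is stationary for $f$.
\end{proposition}

\begin{proof}
The sequence is bounded by Lemma~\ref{lem:merit} and coercivity.

Suppose that $\zeta^k\ge z>0$ for all $k$. Then (a) lowers $\phi^k$ by at least $\gamma z$, (c$'$) lowers $f$ by at least $\gamma\tau^2z^3$, and (d$'$) lowers $f$ by at least $\gamma\tau z$. By Lemma~\ref{lem:merit}, each occurs finitely often. All later epochs are reductions, which contradicts $\zeta^k\ge z$. Hence $\zeta^k\to0$. Only a reduction can give $\zeta^{k+1}<\min\{\zeta^k,\alpha_{\min}\}$, so there are infinitely many reductions.

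At a reduction, either $\|d^k\|\le\tau\zeta^k$ or $\zeta^k$ is not an Armijo step. Lemma~\ref{lem:rr} then gives
\begin{equation}\label{eq:grad}
\|\nabla f(w^k)\|\le\|d^k\|+K\zeta^k\le\Bigl(\tau+\frac{K}{1-\gamma}+K\Bigr)\zeta^k .
\end{equation}
Thus every limit point of $\{w^k\}$ along the reductions is stationary.
\end{proof}

This completes the proof of the main result. The next two subsections are supplements.

\subsection{A stronger conclusion}

The level test $\tilde f^{k+1}\le f(w^0)$ played no role above. It can take the place of the growth condition.

\begin{proposition}[Convergence without the growth condition]\label{prop:strong}
Under Assumptions \ref{as:coercive}--\ref{as:below} alone, the iterates of corrected F-CMA are bounded and $\nabla f(w^k)\to0$.
\end{proposition}

\begin{proof}
A gradient step with step size $1/L$ lowers $f_p$ by at least $\|\nabla f_p\|^2/(2L)$, so $\|\nabla f_p\|^2\le2L(f_p-\inf f_p)$. If $\alpha^k$ is not an Armijo step, then $\tilde f^{k+1}\le f(w^0)$, and the Cauchy--Schwarz inequality gives
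\[
S^k\le G_0:=\sqrt{2PL\,(f(w^0)-\ell)}.
\]
Lemma~\ref{lem:rr} uses only a bound on $S^k$. In such an epoch it gives $\|\nabla f\|\le M_0:=G_0(1+PL\zeta^0)$ on $[w^k,\tilde w^k]$. So the proof of Lemma~\ref{lem:merit} works with $M_0G_0$ in place of $MG$, and $\{w^k\}$ is bounded.

Let $b=\sup_{k,p}\|\nabla f_p(w^k)\|<\infty$. In any epoch, the partial sums $s_i$ of $S^k$ satisfy $s_0=0$ and $s_i\le(1+L\zeta^0)s_{i-1}+b$. Thus \eqref{eq:S} holds for all $k$ with $G=Pb(1+L\zeta^0)^P$. Lemma~\ref{lem:rr} and Proposition~\ref{prop:main} follow with this $G$.

Fix $\epsilon>0$. If $j$ is large and $\|\nabla f(w^j)\|\ge\epsilon$, Lemma~\ref{lem:rr} shows that $\|d^j\|\ge\epsilon/2$ and that $\zeta^j$ is an Armijo step. Then $\alpha^j\in\{0,\zeta^j,\tilde\alpha^j\}$ is one too, and
\[
f(w^j)-f(w^{j+1})\ge\tfrac12\gamma\epsilon\,\|w^{j+1}-w^j\|.
\]
For large $k$, let $m\ge k$ be the first index with $\|\nabla f(w^m)\|<\epsilon$, which exists by Proposition~\ref{prop:main}. Summing over $k\le j<m$ gives
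\[
\|\nabla f(w^k)\|\le\epsilon+PL\|w^m-w^k\|\le\epsilon+\frac{2PL}{\gamma\epsilon}\bigl(f(w^k)-f(w^m)\bigr).
\]
The last term tends to $0$ because $f(w^k)$ converges, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Implementation strategy}

We record the cost of the correction, and two other repairs for which the same argument gives bounded iterates and a stationary limit point under Assumptions \ref{as:coercive}--\ref{as:growth}.

\textbf{Cost.} Test (c$'$) raises the worst case from two to three evaluations of $f$ in a single epoch. However, after an epoch that calls DFL, the value $f(w^{k+1})$ is already known. If it is stored, an epoch with three evaluations must follow one with none. Apart from $f(w^0)$, the first $N$ epochs therefore still need at most $2N$ evaluations.

\textbf{Using the line-search of CMA.} The brevity of the proof does not depend on (c$'$). Omit that rule, keep (d$'$), and replace DFL by \cite[Algorithm 3]{cma}, with $\hat f^{k+1}=f(w^k+\tilde\alpha^kd^k)$. This procedure returns $0$ if $\zeta^k$ is not an Armijo step. Otherwise it starts from $\zeta^k$ and divides the step by $\delta$ as long as the new step is an Armijo step with no larger value of $f$.

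The only new case is a reduction (c) with $\tilde\alpha^k>0$. There the stopping rule and the mean value theorem give $t\in[0,\tilde\alpha^k/\delta]$ with $\nabla f(w^k+td^k)^Td^k>-\gamma\|d^k\|^2$. By Lemma~\ref{lem:rr} and $\tilde\alpha^k\|d^k\|^2\le\tau\zeta^k$,
\begin{align*}
(1-\gamma)\|d^k\|^2&<\bigl(\nabla f(w^k+td^k)+d^k\bigr)^Td^k\\
&\le K\zeta^k\|d^k\|+PLt\|d^k\|^2\le(KG+PL\tau/\delta)\,\zeta^k .
\end{align*}
So $d^k$, and with it $\nabla f(w^k)$, again tends to $0$ along the reductions.

\textbf{Letting the learning rate grow.} One may use the uncapped update $\zeta^{k+1}=\max\{\tilde\alpha^k,\alpha_{\min}\}$ in (d$'$), provided that (c$'$) is kept and $\beta^k$ is replaced by $0$. Then only (a) can increase $f$, so Lemma~\ref{lem:merit} holds with $B^k=\phi^k/\gamma$. The proof of Proposition~\ref{prop:main} gives boundedness and $\inf_k\zeta^k=0$. Every new minimum of the learning rate below $\alpha_{\min}$ is produced by a reduction, and \eqref{eq:grad} applies along those epochs.

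\section{Conclusions and future works}
\label{sec:end}

The convergence theorem of \cite{fcma} fails for the printed algorithm. After two local corrections it follows from Lemma~\ref{lem:rr} and inequality \eqref{eq:merit}, and it holds in a stronger form under fewer assumptions. Our counterexamples concern the pseudocode and do not bear on the accuracies reported in \cite{fcma}. The effect of the corrections on those experiments remains to be measured.

\end{document}
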